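# THE SMOOTHNESS OF THE DUAL FUNCTION IN STOCHASTIC NON-LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hanson [1] observed that the optimality conditions of a stochastic non-linear programme are deterministic in form, so that the deterministic theory can be applied to them. When the activity and the multipliers of the pointwise constraints have been eliminated, it remains to maximise a concave function $D$ of the multipliers of the $r$ expectation constraints. Much of the deterministic theory needs two derivatives, but $D$ is an average of minima and need not have one. Smoothness has to come from the feature which distinguishes Hanson's problem from the variational problem he adapted, namely that the integral extends over many independent variables. We ask how many derivatives $m$ such variables supply.

Suppose that the feasible set is compact, that the density is bounded, and that the functions in the problem are of class $C^K$, where $K\ge2$ is an integer. We show that for almost every objective of class $C^K$ the function $D$ is of class $C^\tau$ for all

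$$\tau<1+m/K,$$

however many activities and constraints there may be. No convexity or non-degeneracy is assumed. If $r\ge\binom{m+K-1}{m}-m$, every larger exponent fails on an open set of problems. Under Hanson's own hypothesis, $K=2$, this condition holds for every $r\geq 1$. The exact exponent is then $1+m/2$, and three random variables are necessary and sufficient to guarantee a twice continuously differentiable dual for almost every objective. One more derivative is obtained for the convex problem with positive definite Hessian. A duality theorem transfers the smoothness to the optimal value, near almost every strictly feasible level of the requirements.

In economic language the gradient of $D$ is a mean demand. Its continuity was studied by Sondermann [2] and by Araujo and Mas-Colell [3], and was obtained generically by Dierker, Dierker and Trockel [4]. The results on further derivatives that we know of either omit an exceptional set of prices [5], or make structural assumptions on the way in which the data enter [6], [7].

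Our method is adapted from the theory of regularisation by noise of Catellier and Gubinelli [8]. The use of a Gaussian process to prove statements about almost every function is taken from Galeati and Gubinelli [9], [10]. For $m=1$ they obtain a gain of up to $1/(2\delta)$ derivatives by averaging along almost every path of Hölder class $\delta$, and the same rate appears for differentiable Gaussian paths in Gerencsér [11]. Their estimates also control the dependence on the ends of the interval of integration, which we do not consider. For a fixed domain, Theorem 2 below doubles this rate when $\delta=K\ge2$ and extends it to all $m$, and Theorem 1 shows that the new rate is best possible. The additional ingredient is that Berman's local non-determinism [12] is applied to the slope of the field as well as to its value.

It may seem surprising that the exponent falls as $K$ rises. A typical smooth objective is flatter at its degenerate points than a typical rough one, and averaging does less to remove the corners there.

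The term *almost every*, applied to functions, is used in the sense of prevalence [13], recalled below.

## 2. Statement of the problem

Let $Q=Q_1\times Q_2$ be a closed bounded box in $E_n\times E_m$. Let the data $y$ have a bounded Borel density $\psi$ on a compact set $Y\subset Q_2$. Let $\phi$, $g$, $h$ be continuous on $Q$, with values in $E_1$, $E_r$, $E_s$, and suppose that

$$X(y)=\{x\in Q_1:h(x,y)\ge0\}$$

is non-empty for each $y\in Y$. As in [1], superscripts denote components, variables used as subscripts denote differentiation, and $\int dy$ extends over $Y$. We write $\mathscr E$ for expectation with respect to $\psi$, and $C$ for positive constants which may change from line to line.

Given a vector $c$ of requirements, a Borel function $x(y)$ is to be chosen to

$$\text{minimise }\ \mathscr E\phi(x(y),y)\quad\text{subject to}\quad \mathscr Eg(x(y),y)\ge c,\quad x(y)\in X(y).\tag{1}$$

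Let $P(c)$ be the infimum. Put $L=\phi+\lambda g$ and

$$V(\lambda,y)=\min_{x\in X(y)}L(x,y,\lambda),\qquad D(\lambda)=\int V(\lambda,y)\psi(y)\,dy.\tag{2}$$

The function $V$ is lower semicontinuous, and is concave in $\lambda$ with Lipschitz constant at most $\max|g|$. The dual problem is to

$$\text{maximise }\ D(\lambda)-\lambda c\quad\text{subject to}\quad\lambda\le0.\tag{3}$$

For integral $\tau$ the class $C^\tau$ has its usual meaning. Otherwise it consists of the functions whose derivatives of order $[\tau]$ are locally Hölder continuous with exponent $\tau-[\tau]$.

A Borel set $\mathcal N$ in the separable Banach space $C^K(Q)$ is *shy* if there is a random element $\phi'$ of that space such that, for every fixed $\phi$, the event $\phi+\phi'\in\mathcal N$ has probability zero. A property holds for *almost every* $\phi$ if the exceptions lie in a shy set. Shy sets have empty interior, and in finite dimensions the same definition gives the Lebesgue null sets [13].

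Throughout, $K\ge2$ is an integer and

$$r_K=\binom{m+K-1}{m}-m,\qquad\text{so that } r_2=1.$$

## 3. Necessary and sufficient conditions

We first limit the smoothness that can be expected. The construction uses the familiar fact that degenerate critical points cannot be removed from families with enough parameters [14].

THEOREM 1. Let $r\ge r_K$. There is a problem with $n=1$, $s=2$, constant $\psi$ and polynomial $\phi,g,h$, such that every problem whose $\phi,g,h$ are sufficiently close to these in $C^K(Q)$ has a point $\lambda_*<0$ with the following property. If $D$ is of class $C^\tau$ near $\lambda_*$, it is necessary that $\tau\le1+m/K$, with strict inequality when $\tau$ is an integer.

PROOF. Take $Y=[-1,1]^m$, $Q=[-1,2]\times Y$ and $h=(x,1-x)$. Let $\pi^1=1,\pi^2,\dots,\pi^{r_K}$ be the monomials in $y$ of degree less than $K$, other than the $m$ powers $(y^i)^{K-1}$. When $K\ge3$, order them so that $\pi^{1+i}=y^i$ for $i\le m$. Put

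$$g^j=x\pi^j\quad(j\le r_K),\qquad \phi=x\Big(\sum_i(y^i)^K+\sum_j\pi^j\Big)+x(1-x).\tag{4}$$

Any remaining components of $g$ are taken to be $1$, and their multipliers are held at $-1$.

Consider a problem close to this one, and $\lambda$ near $(-1,\dots,-1)$. Then $X(y)=[x_0(y),x_1(y)]$, where $x_0$ and $x_1$ are close to $0$ and $1$ in $C^K$. Since $L_{xx}<0$, the minimum in (2) is attained at an end point. So $D$ differs by an affine function from

$$\int\min(0,u(y,\lambda))\,\psi\,dy,\qquad u=L(x_1(y),y,\lambda)-L(x_0(y),y,\lambda).\tag{5}$$

The function $u$ is affine in $\lambda$, and its coefficients are close in $C^K$ to those of

$$\sum_i(y^i)^K+\sum_j(\lambda^j+1)\pi^j.\tag{6}$$

The $y$-derivatives of $u$ of orders $0,\dots,K-1$ are $m+r_K$ functions of $m+r_K$ variables. For (6) they vanish at $y=0$, $\lambda^j=-1$, and their Jacobian there is non-singular. For $u$ they are close to these in $C^1$, and so have a common zero $(y_*,\lambda_*)$ nearby.

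Let $u^j(y)$ be the coefficient of $\lambda^j$ in $u$. Then $u^1$ is close to $1$, and by Taylor's theorem $v=u(\cdot,\lambda_*)/u^1$ satisfies

$$|v(y)|\le C|y-y_*|^K.\tag{7}$$

We may assume that $\tau>1$.

Suppose that $K=2$. The Hessian of $u(\cdot,\lambda_*)$ is close to twice the identity, so $v\ge0$. If $\lambda_*^1$ is increased by $t$, the integral (5) becomes

$$W(t)=\int\min(0,v+t)\,u^1\psi\,dy.$$

This vanishes for $t\ge0$, while (7) gives $|W(t)|\ge C^{-1}|t|^{1+m/2}$ for small $t<0$. If $W$ is of class $C^\tau$, its Taylor polynomial at $0$ vanishes. Hence $W=O(|t|^\tau)$, and $W=o(|t|^\tau)$ for integral $\tau$. The assertion follows.

Suppose now that $K\ge3$. Let $w^i$ be $u^{1+i}/u^1$ less its value at $y_*$. Then $w$ is close to $y-y_*$ in $C^1$, so

$$\tfrac12|y-y_*|\le|w(y)|\le2|y-y_*|.$$

On a suitable affine subspace through $\lambda_*$, with coordinates $(t,z)\in E_1\times E_m$, the integral (5) is

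$$W(t,z)=\int\min(0,v+t+zw)\,u^1\psi\,dy.$$

This formula defines a Lipschitz function on all of $E_{1+m}$, which by hypothesis is of class $C^\tau$ near the origin.

Let $\chi(t)=\int\kappa(\xi)\cos\xi t\,d\xi$, where $\kappa\ge0$ is smooth, non-zero and compactly supported in $(1,2)$. Let $\omega$ be an even Schwartz function on $E_m$ whose Fourier transform $\hat\omega$ is non-negative, is supported in the unit ball, and equals $1$ on the ball of radius $\frac12$. Fix a small $\varepsilon>0$. For $\delta\to0$ put $\rho=\varepsilon\delta^{1/K}$ and

$$J=\iint W(\delta t,\delta z/\rho)\,\chi''(t)\,\omega(z)\,dt\,dz.$$

The values of $z$ for which $\delta z/\rho$ lies outside a fixed small ball contribute less than any power of $\delta$. For the other values we may subtract from $W$ its Taylor polynomial in the first variable, since all moments of $\chi''$ vanish. Therefore

$$J=O(\delta^\tau),\qquad\text{and }J=o(\delta^\tau)\text{ for integral }\tau.\tag{8}$$

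On the other hand $\int\min(0,a+\delta t)\chi''(t)\,dt=-\delta\chi(a/\delta)$ for every real $a$. Integrating next with respect to $z$, we obtain

$$J=-\delta\iint\kappa(\xi)\cos(\xi v/\delta)\,\hat\omega(\xi w/\rho)\,u^1\psi\,d\xi\,dy.$$

Where the integrand is non-zero we have $|y-y_*|\le2\rho$, so by (7) $|\xi v/\delta|\le1$ if $\varepsilon$ is small enough. Also $\hat\omega(\xi w/\rho)=1$ when $|y-y_*|\le\rho/8$. Hence

$$|J|\ge C^{-1}\delta\rho^m=C^{-1}\varepsilon^m\delta^{1+m/K},$$

and comparison with (8) completes the proof.

The point $\lambda_*$ solves (3) when $c$ is a supergradient of $D$ at $\lambda_*$, so the singularity can occur at the optimum itself.

Sufficiency will be deduced from a theorem on averages, in which nothing beyond measurability is required of the dependence on $y$.

THEOREM 2. There is a centred Gaussian random function $b:Q_2\to E_r$, almost surely of class $C^K$, with the following property. Let $\ell<\theta\le\ell+1$, where $\ell\ge0$ is an integer, and let $F(\lambda,y)$ be a real Borel function on $E_r\times Y$. Suppose that, uniformly in $y$, the $\lambda$-derivatives of $F$ of orders $0,\dots,\ell$ are bounded at $\lambda=0$, and those of order $\ell$ satisfy a Hölder condition on $E_r$ with exponent $\theta-\ell$. Then almost surely

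$$\bar F(\lambda)=\int F(\lambda+b(y),y)\,dy$$

is of class $C^\tau$ for every $\tau<\theta+m/K$.

PROOF. After an affine change of $y$ we may suppose that $Q_2$ lies in $[0,1]^m$ and has diameter at most $1$. We write $\mathbf E$ for expectation with respect to $b$. Fix numbers $H'>H>K$ and an integer $p\ge1$. Constants may depend on these, but not on the parameter $N\ge1$ introduced below.

*(a) The random function.* Let the components of $b$ be independent copies of

$$\beta(y)=\sum_{k\in\mathbf Z^m}a_k(\gamma_k\cos ky+\gamma_k'\sin ky),\qquad a_k=\frac{(2+|k|)^{-K-m/2}}{\log^2(2+|k|)},$$

where the $\gamma_k,\gamma'_k$ are independent standard normal variables.

We use the Salem–Zygmund inequality [15, Chapter 6]: a centred Gaussian trigonometric polynomial of degree at most $d$, $d\ge2$, whose variance at each point is at most $\sigma^2$, has expected maximum modulus at most $C\sigma(\log d)^{1/2}$. Any derivative of order at most $K$ of the block of terms with $2^j\le2+|k|<2^{j+1}$ has variance at most $Cj^{-4}$. Its expected maximum is thus at most $Cj^{-3/2}$, and the series converges in $C^K$ almost surely.

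Let $\nu$ be a finite real combination of point masses in $Y$. The variance of $\int\beta\,d\nu$ is $\sum a_k^2|\int e^{iky}d\nu|^2$, and $a_k\ge C^{-1}(1+|k|)^{-H-m/2}$. By the Cauchy–Schwarz inequality, every smooth $2\pi$-periodic $f$ therefore satisfies

$$\Big|\int f\,d\nu\Big|\le C\|f\|_{H+m/2}\Big(\operatorname{Var}\int\beta\,d\nu\Big)^{1/2},\tag{9}$$

where $\|f\|_t$ is the $L^2$ Sobolev norm of order $t$.

Let $y,y'\in Y$ with $0<|y-y'|\le R\le1$, and put $e=(y-y')/|y-y'|$. Let $\zeta$ be smooth and supported in the open unit ball, with $\zeta(0)=1$. Consider the periodic extensions of

$$f_1(z)=\zeta\Big(\frac{z-y}R\Big),\qquad f_2(z)=\zeta\Big(\frac{z-y}R\Big)\frac{e\cdot(z-y')}R.$$

Both satisfy $\|f\|_t\le CR^{m/2-t}$, by direct differentiation for integral $t\ge0$ and hence by Hölder's inequality for all $t\ge0$. Both vanish at the points of $Y$ at distance at least $R$ from $y$. Moreover $f_1(y)=1$, $f_2(y)=|y-y'|/R$ and $f_2(y')=0$.

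A Gaussian conditional variance is the least mean square error of linear prediction. Applying (9) to $f_1$ and $f_2$, we conclude that

$$\operatorname{Var}\big(\beta(y)\mid\beta(z),\ z\in Y,\ |z-y|\ge R\big)\ge C^{-1}R^{2H},\tag{10}$$

$$\operatorname{Var}\big(\beta(y)\mid\beta(y');\ \beta(z),\ z\in Y,\ |z-y|\ge R\big)\ge C^{-1}R^{2H-2}|y-y'|^2.\tag{11}$$

*(b) Functions of high frequency.* Let $G(t,y)$ be a real Borel function with $|G|\le1$, whose Fourier transform in $t$ is supported in $N/2\le|\xi|\le2N$. Let $\Theta$ be smooth, supported in $\frac14\le|\xi|\le4$, and equal to $1$ near $\frac12\le|\xi|\le2$.

Convolution of $G(\cdot,y)$ with a centred normal density of variance $\sigma^2$ is the same as convolution with the kernel whose transform is $e^{-\sigma^2\xi^2/2}\Theta(\xi/N)$. For every $M$, this kernel has $L^1$ norm at most $C_M(1+N\sigma)^{-M}$.

Now let $Z$ be a bounded random variable determined by certain values of $\beta$, and suppose that the conditional variance of $\beta(y)$ given those values is at least $\sigma^2$. Conditioning on them gives

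$$|\mathbf E\,ZG(\beta(y),y)|\le C_M(1+N\sigma)^{-M}\,\mathbf E|Z|.\tag{12}$$

*(c) The moment inequality.* We show that every $G$ as in (b) satisfies

$$\mathbf E\Big(\int G(\beta(y),y)\,dy\Big)^{2p}\le CN^{-2pm/H'}.\tag{13}$$

Put $\rho=N^{-1/H'}$, and divide $Y$ into cells by a grid of cubes of diameter $\rho$. The cubes fall into a bounded number of families, within each of which distinct cubes are at least $\rho$ apart. By Minkowski's inequality it is enough to treat one family. For each of its cells $B$ let

$$I(B)=\int_BG(\beta(y),y)\,dy,\qquad\text{so that }|I(B)|\le\rho^m.$$

Expand $\mathbf E(\sum_BI(B))^{2p}$ as a sum of expectations of products.

Suppose that some cell occurs exactly once in a product. Apply (10) with $R=\rho$, and (12) with $Z$ the product of the other factors. Since $N\rho^H$ is a positive power of $N$, the expectation is smaller than any power of $1/N$. The number of products is bounded by a power of $N$, so all such terms together are negligible.

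Each remaining product involves $l\le p$ distinct cells $B_1,\dots,B_l$, each at least twice. Its modulus is at most

$$\rho^{m(2p-2l)}\,I(B_1)^2\cdots I(B_l)^2.\tag{14}$$

Let $Z=I(B_1)^2\cdots I(B_{l-1})^2$, and let $R$ be the distance of $B_l$ from the earlier cells. For $l=1$ take $Z=1$ and $R=1$. Then $\rho\le R\le1$. For distinct $y,y'\in B_l$, apply (11), and (12) with $ZG(\beta(y'),y')$ in place of $Z$. This gives

$$|\mathbf E\,ZG(\beta(y'),y')G(\beta(y),y)|\le C\,(1+NR^{H-1}|y-y'|)^{-m-1}\,\mathbf EZ.$$

Integrating over $y$ and $y'$, and using $N\ge\rho^{-H}$, we find

$$\mathbf E\,ZI(B_l)^2\le C\rho^m(NR^{H-1})^{-m}\,\mathbf EZ\le C\rho^{2m}(\rho/R)^{m(H-1)}\,\mathbf EZ.\tag{15}$$

Since $H>2$ we have $m(H-1)>m$, and the sum of $(\rho/R)^{m(H-1)}$ over all choices of $B_l$ is bounded. For $l>1$ it is dominated by $l-1$ convergent lattice sums, one centred at each earlier cell. For $l=1$ there are at most $C\rho^{-m}$ terms, each at most $\rho^m$.

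Summing (15) successively over $B_l,B_{l-1},\dots,B_1$, we obtain

$$\sum\mathbf E\,I(B_1)^2\cdots I(B_l)^2\le C\rho^{2ml}.$$

Each choice of cells arises from a bounded number of products. With (14) this gives the bound $C\rho^{2pm}$, which is (13).

*(d) Passage to derivatives.* Let $\Phi$ be a real even Schwartz function on $E_1$, whose transform equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $S_N^j$ denote convolution with $N\Phi(N\,\cdot)$ in the variable $\lambda^j$, and put

$$T_N^j=S_N^j-S_{N/2}^j,\qquad S_N=S_N^1\cdots S_N^r.$$

All moments of the kernel of $T_N^j$ vanish, so Taylor's theorem gives $|T_N^jF|\le CN^{-\theta}$ everywhere.

Fix $\lambda$, and condition on the components of $b$ other than the $j$th. Regarded as a function of $b^j(y)$ and $y$, the quantity $C^{-1}N^\theta(T_N^jF)(\lambda+b(y),y)$ is of the kind considered in (b). By (13),

$$\big(\mathbf E|T_N^j\bar F(\lambda)|^{2p}\big)^{1/2p}\le CN^{-\theta-m/H'},\tag{16}$$

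uniformly in $\lambda$. By Minkowski's inequality the same bound holds for

$$U_N=(S_N-S_{N/2})\bar F=\sum_jS_N^1\cdots S_N^{j-1}S_{N/2}^{j+1}\cdots S_{N/2}^r\,T_N^j\bar F.$$

Now $U_N=S_{4N}U_N$. Differentiate the kernel of $S_{4N}$ and apply Hölder's inequality. For any fixed ball $\Omega$ and integer $q\ge0$ this yields

$$\|U_N\|_{C^q(\Omega)}\le CN^{q+r/2p}\Big(\int_{E_r}(1+|\lambda|)^{-r-1}|U_N(\lambda)|^{2p}\,d\lambda\Big)^{1/2p}.$$

By interpolation between consecutive integers, $q$ may be replaced by any $\tau\geq 0$. Hence

$$\mathbf E\|U_N\|_{C^\tau(\Omega)}\le CN^{\tau+r/2p-\theta-m/H'}.$$

If $\tau<\theta+m/K$, the exponent is negative when $H'$ is close to $K$ and $p$ is large. The series

$$\bar F=S_1\bar F+U_2+U_4+U_8+\cdots$$

then converges in $C^\tau(\Omega)$ almost surely, and its first term is smooth. A countable set of exponents $\tau$ and balls $\Omega$ suffices to finish the proof.

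THEOREM 3. Let $\psi,g,h$ be as in Section 2, with $g$ of class $C^K$.

(i) For almost every $\phi\in C^K(Q)$, the function $D$ is of class $C^\tau$ on $E_r$ for all $\tau<1+m/K$.

(ii) Suppose in addition that $h$ is concave in $x$. For almost every $\phi\in C^K(Q)$, the function $D$ is of class $C^\tau$, for all $\tau<2+m/K$, on the open set of those $\lambda$ for which $\phi_{xx}+\lambda g_{xx}$ is positive definite throughout $Q$. If $g$ is concave in $x$ and $\phi_{xx}$ is positive definite throughout $Q$, this set contains every $\lambda\le0$.

PROOF. The function $D$ depends continuously on $\phi$ in the uniform norm. For non-integral $\tau$, the $C^\tau$ norm on a ball is lower semicontinuous under uniform convergence. Taking rational balls and exponents, we see that the exceptional sets in (i) and (ii) are Borel.

To show that they are shy we use the random element $\phi'=b(y)g(x,y)$ of $C^K(Q)$, with $b$ as in Theorem 2. Fix $\phi$, and define $V$ by (2). The dual function belonging to the objective $\phi+bg$ is

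$$\int V(\lambda+b(y),y)\psi(y)\,dy.\tag{17}$$

Theorem 2, with $F=V\psi$ and $\theta=1$, gives (i).

For (ii), consider the countably many pairs $(b_0,\varepsilon)$, where $b_0:Q_2\to E_r$ is a polynomial with rational coefficients and $\varepsilon>0$ is rational, such that $L_{xx}(x,y,\lambda)$ is positive definite whenever $(x,y)\in Q$ and $|\lambda-b_0(y)|\le3\varepsilon$.

Fix such a pair. In this range of $\lambda$ the Lagrangian is uniformly strongly convex on the convex set $X(y)$. Its minimiser is therefore unique, and the minimisers $x,x'$ for $\lambda,\lambda'$ satisfy

$$|x-x'|^2\le C|\lambda-\lambda'|\,|g(x,y)-g(x',y)|.$$

So the minimiser is Lipschitz in $\lambda$, and so is $V_\lambda=g(x,y)$, uniformly in $y$. Let $\zeta_0$ be smooth, supported in the open ball of radius $3$, and equal to $1$ on the ball of radius $2$. Then

$$F(\lambda,y)=\zeta_0\big((\lambda-b_0(y))/\varepsilon\big)V(\lambda,y)\psi(y)$$

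satisfies the hypotheses of Theorem 2 with $\theta=2$. Almost surely the conclusion of that theorem holds for all these $F$ at once.

Now suppose that $\phi_{xx}+(b+\lambda_0)g_{xx}$ is positive definite on $Q$. For small $\varepsilon$, any rational polynomial $b_0$ uniformly within $\varepsilon$ of $b+\lambda_0$ forms with $\varepsilon$ one of our pairs. For the corresponding $F$, the integral (17) equals $\bar F(\lambda)$ when $|\lambda-\lambda_0|<\varepsilon$. This proves (ii).

A non-empty open set is not shy, so Theorem 1 shows that the exponent in (i) cannot be raised when $r\ge r_K$. For such $r$, the conclusion that $D$ is of class $C^2$ for almost every $\phi$ holds in every problem if and only if $m>K$.

When $K\ge3$ some restriction on $r$ is needed for this sharpness. Let $r=1$, and take $b(y)=zy$ with $z\in E_m$. By concavity $V_{\lambda\lambda}(\cdot,y)$ is a measure of bounded mass, and so has a bounded Fourier transform $a(\xi,y)$. The second derivative of (17) has the transform

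$$A(\xi,z)=\int a(\xi,y)e^{i\xi zy}\psi\,dy,$$

and Plancherel's theorem gives $\int|A|^2dz\le C|\xi|^{-m}$. Hence for almost every $z$ the function $|\xi|^{\tau-2}A$ is integrable over $|\xi|\ge1$ whenever $\tau<1+m/2$. Together with the case $K=2$ of Theorem 1, this shows that the exponent for $r=1$ is $1+m/2$ for every $K$. We have not determined the exact exponent for $1<r<r_K$.

For $r\ge r_K$, the exponent in (ii) is best possible among perturbations of the form $bg$. Replace $x(1-x)$ in (4) by $\frac12Mx^2$, with $M$ large, and add $bg$ to the objective, where $b$ is any function small in $C^K$. Then $V=-\min(0,u)^2/(2M)$, where $u$ is (6) with $\lambda+b(y)$ in place of $\lambda$. So $\partial D/\partial\lambda^1$ is a non-zero multiple of the integral (5), and the proof of Theorem 1 applies to it. We do not claim that (ii) is best possible for general perturbations of $\phi$.

## 4. Duality

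The smoothness of $D$ is of use because it passes to the primal problem, convex or not. Equality of the two optimal values is a classical consequence of Lyapunov's convexity theorem (compare [16]), but for differentiable $D$ it can be seen directly. The arguments in this section are standard; Theorem 3 supplies their hypotheses. Call $c$ *strictly feasible* if $\mathscr Eg(x(y),y)>c$ for some Borel $x(y)\in X(y)$.

THEOREM 4. Let $D$ be of class $C^\tau$, $\tau\ge1$, on a neighbourhood of the orthant $\lambda\le0$.

(i) If $c$ is strictly feasible then (3) has a solution, and the optimal values in (1) and (3) are equal. For any solution $\lambda$, every Borel function $x(y)$ which attains the minimum in (2) solves (1).

(ii) If $\tau\ge2$, then for Lebesgue almost every strictly feasible $c$ the function $P$ is of class $C^\tau$ near $c$, and the solution of (3) is unique and equal to $-P_c$.

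PROOF. For every Borel $x(y)\in X(y)$ and every $\lambda'$,

$$D(\lambda')\le\mathscr E\phi+\lambda'\mathscr Eg.\tag{18}$$

It follows that $D(\lambda')-\lambda'c\le P(c)$ for $\lambda'\le0$. If $c$ is strictly feasible, (18) also shows that $D(\lambda')-\lambda'c\to-\infty$ as $|\lambda'|\to\infty$ in the orthant. So (3) has a solution $\lambda$, and it satisfies

$$D_\lambda(\lambda)-\eta=c,\qquad\lambda\le0,\qquad\eta\ge0,\qquad\lambda\eta=0\tag{19}$$

for some $\eta\in E_r$.

Take any solution of (19), and any Borel $x(y)$ attaining the minimum in (2). Such a function exists by the measurable selection theorem, since the minimisers form a Borel set with non-empty compact sections. Equality holds in (18) at $\lambda'=\lambda$, so $\mathscr Eg=D_\lambda(\lambda)\ge c$. Further,

$$\mathscr E\phi=D(\lambda)-\lambda D_\lambda(\lambda)=D(\lambda)-\lambda c$$

by (19). Thus $x(y)$ and $\lambda$ are both optimal, which proves (i).

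For each subset $\Lambda$ of $\{1,\dots,r\}$, regard $D_\lambda(\lambda)-\eta$ as a function of the $r$ variables $\lambda^j$ $(j\in\Lambda)$ and $\eta^j$ $(j\notin\Lambda)$, the other components being zero. This map is of class $C^{\tau-1}$, and $\tau-1\ge1$. Its critical values form a null set by Sard's theorem, and the images of the coordinate hyperplanes are also null. Let $c$ be strictly feasible and lie outside these finitely many null sets.

Take a solution of (19), and let $\Lambda=\{j:\lambda^j<0\}$. Then $\eta^j>0$ for $j\notin\Lambda$. The inverse function theorem gives solutions $\lambda(c'),\eta(c')$ of (19), of class $C^{\tau-1}$, for all $c'$ near $c$. By the argument just given,

$$P(c')=D(\lambda(c'))-\lambda(c')c',$$

so $P$ is differentiable near $c$. Any solution $\lambda$ of (3) at $c'$ gives an affine minorant $c''\mapsto D(\lambda)-\lambda c''$ of $P$ which touches it at $c'$. Hence $\lambda=-P_c(c')$, the solution is unique, and $P$ is of class $C^\tau$.

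In particular, let the constraints be twice continuously differentiable and let $m\ge3$. For almost every objective of class $C^2$, the optimal value is then of class $C^\tau$, for each $\tau<1+m/2$, near almost every strictly feasible $c$. When $m\ge5$ it therefore has more continuous derivatives than were assumed of the functions defining the problem.
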